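# Nonparametric Estimation of Large Error Covariance Matrices with Non-Smooth Loadings and a Smooth Factor Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniform estimation of the state-dependent error covariance matrix in a model with $N$ series, $T$ observations and $K$ pervasive factors. We remove the smoothness condition on the loadings from the main theorem of Wang, Peng, Li and Leng (2021). Instead, the conditional factor density is bounded, and is positive and $s$-smooth at the origin. The errors are sub-Gaussian with a concentrated norm, and their conditional mean and covariance do not depend on the factors or loadings. For geometrically mixing data, $\beta$-smooth error covariances ($\beta\ge1$), an index density of at least $a$ and mild growth conditions, the uniform entrywise rate is
$$\{\kappa\log(NT)/(Ta)\}^{\gamma}+N^{-(s+2)/(2s+8)},\qquad 1/\gamma=2+1/\beta+K/(s+2).$$
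Here $\kappa=1$ for independent data and $\kappa\le\log T$ in general. For independent data and $N\ge T^2$ this rate is minimax optimal. For Gaussian or Student $t$ factors the rate is $(Ta)^{-\beta/(2\beta+1)}+N^{-1/2}$ up to logarithms. Under sparsity, thresholding gives corresponding operator-norm rates.

*Keywords*: Conditional sparsity, Exponential tilting, Extrapolation, Minimax rate, Time-varying loadings

*JEL classification*: C13, C14, C38

## 1 Introduction

Large economic and financial panels are commonly split into a few factors and weakly correlated errors. When the loadings are constant, the POET method of Fan, Liao and Mincheva (2013) estimates the error covariance matrix by removing principal components and thresholding the remainder. To allow for structural change, one considers
$$X_t=\mathbf B_tF_t+u_t,\qquad t=1,\dots,T,\tag{1.1}$$
where $X_t,u_t\in\mathbb R^N$, the factors $F_t\in\mathbb R^K$ are latent, and the error covariance matrix $\mathbf\Sigma_u(z_t)$ depends on an observed scalar index $z_t$.

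Wang, Peng, Li and Leng (2021), henceforth WPLL, take $\mathbf B_t=\mathbf B(z_t)$ with $\mathbf B(\cdot)$ Lipschitz and $\mathbf\Sigma_u(\cdot)$ twice differentiable. Let $a$ bound the index density from below on the estimation region, and let $m_N,q$ be the sparsity parameters in (3.3) below. Their Theorem 1 gives local POET with bandwidth $b$ the uniform operator-norm rate
$$m_N(\omega_0/a)^{1-q},\qquad \omega_0^2=\frac{\log T}{Nb}+\frac{\log(N\vee T)}{Tb}+b^2.\tag{1.2}$$
No bandwidth makes $\omega_0$ of smaller order than $(N\wedge T)^{-1/3}$. For serially independent data and loadings differentiable in rescaled time, Jung (2019) obtains the pointwise entrywise rate $N^{-1/2}+\{\log(NT)/(Tb)\}^{1/2}+b^2\log T$.

Both results use local principal components (Motta, Hafner and von Sachs, 2011; Su and Wang, 2017), and so need neighbouring observations to have nearly the same loadings. Bates et al. (2013) and Pelger and Xiong (2022) permit certain irregular perturbations of the loadings, but their target is the factor structure. For the error covariance such perturbations are a more serious obstacle. Suppose, for example, that $K=1$, $F_t$ is standard normal and the loadings are independent random signs. The covariance matrix of $X_t$ given $z_t=z$ is then $\mathbf\Sigma_u(z)+\mathbf I_N$, and there is no spike to remove.

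This paper shows that smoothness of the factor density at the origin can replace smoothness of the loadings. When $F_t$ is near zero, $X_t$ is near $u_t$ whatever the loadings are, and such dates reveal themselves through a small value of $\|X_t\|^2/N$. We tilt the sample covariance matrix towards these dates and extrapolate to infinite tilt. Under the assumptions of Section 3.1, we obtain three results.

1. The operator-norm bound keeps the form $m_N\omega^{1-q}$, with no continuity condition on the loadings.
2. For Gaussian or Student $t$ factors and twice differentiable $\mathbf\Sigma_u(\cdot)$, $\omega$ equals $(Ta)^{-2/5}+N^{-1/2}$ up to logarithms. This improves the exponents of $T$, $N$ and $a$ in (1.2).
3. For an $s$-smooth factor density, independent data and $N\ge T^2$, we determine the minimax entrywise rate up to constants. Irregular loadings add $K/(s+2)$ to the reciprocal of the usual exponent.

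Our assumptions are not nested with those of WPLL. We drop smoothness of the loadings and of the index density, and all moment conditions on the factors. We add a condition on the factor density and stronger conditions on the errors. We know of no earlier rate for $\mathbf\Sigma_u(\cdot)$ that leaves the variation of the loadings unrestricted.

Several ingredients have precedents. Second-moment matrices with Gaussian weights are used for other purposes by Brubaker and Vempala (2008) and Tan and Vershynin (2018). Extrapolation in a tuning parameter is Richardson's classical device, familiar in statistics from Cook and Stefanski (1994). Graham and Powell (2012) identify parameters of a random coefficient model from units whose observed regressors are nearly degenerate. Smoothing a nonlinear statistic computed on small bins follows Brown, Cai and Zhou (2008). Our lower bound hides variance in a rough nuisance component, as Wang et al. (2008) do in scalar regression.

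Section 2 describes the model and estimator, Section 3 states the results, Section 4 discusses implementation and Section 5 concludes. All proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. We put $\|\mathbf A\|_{\mathbf\Sigma}=N^{-1/2}\|\mathbf\Sigma^{-1/2}\mathbf A\mathbf\Sigma^{-1/2}\|_F$ and $\ell=\log(NT)$. The positive constants $c,C$ may change between lines and do not depend on $N$, $T$ or $a$.

## 2 Model and estimation methodology

### 2.1 Model setting

We observe $(z_t,X_t)$ from (1.1), with $K\ge1$ fixed. The matrix $\mathbf B_t$ has rows $B_{it}'$. It may be any measurable function of $(t,z_t)$, and may also contain unobserved randomness. The target is $\mathbf\Sigma_u(z)=[\sigma_{ij}(z)]$ for $|z|\le L$, where $L\ge1$ may diverge with $T$.

Two identification problems arise at this level of generality. To see them, let $K=1$ and $B_{it}=1$ for $i\ge2$, and vary only the first series.

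First, let $F_t=\pm1$, and let $B_{1t}$ and $u_{1t}$ be centred normal variables, independent of each other and of everything else. The variance pairs $(1,2)$ and $(2,1)$ give the same law for $(F_t,X_t)$. We therefore require the factors to have mass near zero.

Second, let $F_t$ have any law with $\mathsf EF_t^2=1$. Independent standard normal $B_{1t}$ and $u_{1t}$ give the same observations as $B_{1t}=0$ and $u_{1t}\mid F_t\sim N(0,1+F_t^2)$, although the error variances are 1 and 2. We therefore require the conditional error covariance not to depend on the factors.

### 2.2 Tilted covariance matrix estimation

The estimator uses smoothness orders $\beta\ge1$ and $s>0$, a bandwidth $b\le1$, a tilt level $\lambda$ and a threshold $\rho$. Put $d=\lceil\beta\rceil-1$. Divide $[-L,L]$ into *blocks* of length $b$. Divide each block into $G=\max\{d+1,\lceil b^{1-\beta}\rceil\}$ *bins* of length $\delta=b/G$, so that $b^\beta/(d+2)\le\delta\le b^\beta$.

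*Tilting.* With $R_t=\|X_t\|^2/N$, define for each bin $I$
$$\widehat{\mathbf S}_I(\nu)=\frac{\sum_{t:z_t\in I}e^{-\nu R_t}X_tX_t'}{\sum_{t:z_t\in I}e^{-\nu R_t}},\tag{2.1}$$
with value zero if the bin is empty. The common component contributes a term of order $1/\nu$ to this matrix.

*Extrapolation.* Let $J=\lceil s/2\rceil+1$. For $l=1,\dots,J$, put
$$x_l=\frac1\lambda\sin^2\frac{(2l-1)\pi}{4J},\qquad \nu_l=\frac1{x_l},\qquad c_l=\prod_{k\ne l}\frac{x_k}{x_k-x_l}.$$
The $x_l$ are the Chebyshev points of $[0,1/\lambda]$, and $\lambda\le\nu_l\le\Lambda:=4J^2\lambda$. The matrix $\sum_lc_l\widehat{\mathbf S}_I(\nu_l)$ is the polynomial extrapolation of (2.1) to $1/\nu=0$.

*Smoothing.* Suppose $z$ lies in the block with left endpoint $z_*$ and bins $I_1,\dots,I_G$. Put $y=(z-z_*)/b$, $y_g=(g-1/2)/G$ and $v(y)=(1,y,\dots,y^d)'$. Define
$$\mathbf\Gamma=\frac1G\sum_{g=1}^Gv(y_g)v(y_g)',\qquad w_g(z)=\frac1Gv(y)'\mathbf\Gamma^{-1}v(y_g),$$
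and
$$\check{\mathbf\Sigma}_u(z)=\sum_{g=1}^Gw_g(z)\sum_{l=1}^Jc_l\widehat{\mathbf S}_{I_g}(\nu_l).\tag{2.2}$$
We tilt within bins because the average error variance can change appreciably across a block. That change would be confused with a change in the size of the factors.

*Shrinkage.* Let $\mathcal S_\rho$ satisfy $\mathcal S_\rho(w)=0$ for $|w|\le\rho$ and $|\mathcal S_\rho(w)-w|\le\rho$ for all $w$, as do the rules of Rothman, Levina and Zhu (2009). Applying it to the off-diagonal entries of $\check{\mathbf\Sigma}_u(z)$ gives the estimator $\widetilde{\mathbf\Sigma}_u(z)$.

## 3 Large-sample theory

### 3.1 Technical assumptions

Fix $C_0\ge1$. Conditional statements are required almost surely on $\{|z_t|\le L\}$, for all $t$ and $i$.

**Assumption 1.** *(a) The sequence $\{(z_t,X_t)\}$ is $\alpha$-mixing with $\alpha(k)\le e^{-k/C_0}$. Put $\kappa=\log T$. If the maximal correlation ($\rho$-mixing) coefficients also sum to at most $C_0$, as they do for independent data, one may put $\kappa=1$.*

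*(b) The $z_t$ have a common distribution, and $\mathsf P(z_t\in I)\ge a|I|$ for every interval $I\subset[-L,L]$. The number $a>0$ may tend to zero.*

**Assumption 2.** *(a) $\lambda_{\min}(\mathbf B_t'\mathbf B_t/N)\ge1/C_0$ and $\mathsf E[\exp(\|B_{it}\|^2/C_0)\mid z_t]\le2$.*

*(b) Given $(z_t,\mathbf B_t)$, the vector $F_t$ has a density $p_t$. There are a variable $D_t$ and homogeneous polynomials $p_{t,k}$ of degree $k$, $0\le k<s$, all determined by $(z_t,\mathbf B_t)$, such that for every $f\in\mathbb R^K$*
$$p_t(f)\le D_t,\quad |p_{t,k}(f)|\le D_t(C_0\|f\|)^k,\quad \Big|p_t(f)-\sum_{k<s}p_{t,k}(f)\Big|\le D_t(C_0\|f\|)^s.\tag{3.1}$$
*Moreover, $\mathsf E[D_t^2\mid z_t]\le C_0$ and $\mathsf E[p_t(0)\mid z_t]\ge1/C_0$.*

**Assumption 3.** *Let $\mathcal H_t=\sigma(z_t,\mathbf B_t,F_t)$.*

*(a) $\mathsf E[u_t\mid\mathcal H_t]=0$ and $\mathsf E[u_tu_t'\mid\mathcal H_t]=\mathbf\Sigma_u(z_t)$.*

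*(b) For every unit vector $v$,*
$$\mathsf E\big[e^{(v'u_t)^2/C_0}\mid\mathcal H_t\big]\le2,\qquad \mathsf E\Big[\exp\Big(\frac{|\|u_t\|^2-\operatorname{tr}\mathbf\Sigma_u(z_t)|}{C_0\sqrt N}\Big)\,\Big|\,\mathcal H_t\Big]\le2.$$

*(c) On $[-L,L]$, each $\sigma_{ij}$ and its first $d$ derivatives are bounded by $C_0$, and $|\sigma_{ij}^{(d)}(z)-\sigma_{ij}^{(d)}(z')|\le C_0|z-z'|^{\beta-d}$.*

We distinguish two cases. In the *finite case*, Assumption 2(b) holds for a fixed $s>0$. In the *analytic case*, it holds for every $s\ge1$ with the same $C_0$. Define the following quantities.

| | Finite case | Analytic case |
|---|---|---|
| $\gamma$ | $\{2+1/\beta+K/(s+2)\}^{-1}$ | $\beta/(2\beta+1)$ |
| $r$ | $\{\kappa\ell/(Ta)\}^\gamma+N^{-(s+2)/(2s+8)}$ | $\{\kappa\ell/(Ta)\}^\gamma+N^{-1/2}$ |
| rate $\omega$ | $r$ | $r(\log T)^{K+4}$ |
| order used in (2.2) | $s$ | $s=\lceil\log T\rceil$ |
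| tilt level $\lambda$ | $r^{-2/(s+2)}$ | $\log^2T$ |

**Assumption 4.** *(a) For a fixed $\varepsilon>0$, $N\wedge(Ta)\ge T^\varepsilon$ and $\log N\le(Ta)^{\gamma/3}$.*

*(b) The order and tilt level are as in the table, $b=2L/\lceil2Lr^{-1/\beta}\rceil$, and $\rho=M\omega$ for a sufficiently large constant $M$.*

**Remark 1.** (a) Assumption 1(a) holds if $(z_t,F_t,u_t)$ is geometrically mixing and $\mathbf B_t$ is any measurable function of $(t,z_t)$. Assumption 2(a) holds for bounded pervasive loadings. Such loadings may break at every date.

(b) Suppose the densities $p_t$ are uniformly bounded, are bounded away from zero at the origin, and lie in a fixed Hölder ball of order $s$ near the origin. Then Assumption 2(b) holds with $D_t$ constant. No regularity of $p_t$ in $t$ or $z_t$ is needed.

(c) Suppose in addition that $p_t$ extends holomorphically to a complex ball of fixed radius $\varrho$, and that $|p_t|\le D$ there and on $\mathbb R^K$. Cauchy's inequality gives $|p_{t,k}(f)|\le D(\|f\|/\varrho)^k$. Sum the tail of the Taylor series when $\|f\|\le\varrho/2$, and its initial terms otherwise. This bounds the remainder in (3.1) by $3D(2\|f\|/\varrho)^s$ for every $s$. The analytic case thus covers conditionally Gaussian and Student $t$ factors with bounded location, scale eigenvalues bounded above and below, and fixed degrees of freedom. Cauchy factors are included.

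(d) Assumption 3(b) is an exponential, conditional counterpart of conditions (3.5) and (3.6) in WPLL. Suppose $u_t=\mathbf\Sigma_u^{1/2}(z_t)e_t$ with $\|\mathbf\Sigma_u(z)\|$ bounded, where $e_t$ is independent of $\mathcal H_t$ and has independent, standardised, uniformly sub-Gaussian coordinates. Then Assumptions 3(a) and 3(b) hold, the latter by the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

### 3.2 Uniform consistency

**Theorem 1.** *Suppose that Assumptions 1–4 hold. For all large $T$, with probability at least $1-C/T$,*
$$\sup_{|z|\le L}\big\|\check{\mathbf\Sigma}_u(z)-\mathbf\Sigma_u(z)\big\|_{\max}\le C\omega.\tag{3.2}$$
*Suppose also that, for some $0\le q<1$ and $m_N\ge1$, with the convention $0^0=0$,*
$$\sup_{|z|\le L}\max_i\sum_{j=1}^N|\sigma_{ij}(z)|^q\le m_N.\tag{3.3}$$
*Then, on the same event,*
$$\sup_{|z|\le L}\big\|\widetilde{\mathbf\Sigma}_u(z)-\mathbf\Sigma_u(z)\big\|\le Cm_N\omega^{1-q}.\tag{3.4}$$

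**Remark 2.** (a) Take $\beta=2$, as in WPLL, and ignore logarithms. In the analytic case, (3.4) replaces their $a^{-1}(N\wedge T)^{-1/3}$ by $(Ta)^{-2/5}+N^{-1/2}$. In the finite case the exponents of $T$, $N$ and $a$ all improve when $s>\max\{2,2K-2\}$.

(b) In the analytic case with $\beta=2$, the exponents of $T$ and $N$ equal those that Jung (2019) obtains pointwise with differentiable loadings. For $\beta>2$ the exponent of $T$ is larger.

(c) Let $z_t$ be standard normal and $N=T$. The bound (1.2) does not vanish once $L\ge\sqrt{(2/3)\log T}$. Theorem 1 allows $L=\sqrt{(2-\epsilon)\log T}$ for any fixed $\epsilon\in(0,2)$, which is nearly the whole range of an independent sample.

We next consider the inverse and the relative error.

**Theorem 2.** *Suppose that Assumptions 1–4 and (3.3) hold, and that $\lambda_{\min}(\mathbf\Sigma_u(z))\ge1/C_0$ for $|z|\le L$. The following hold on the event of Theorem 1, for all large $T$.*

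*(a) If $m_N\omega^{1-q}\to0$, then $\widetilde{\mathbf\Sigma}_u(z)$ is positive definite for $|z|\le L$, and*
$$\sup_{|z|\le L}\big\|\widetilde{\mathbf\Sigma}_u^{-1}(z)-\mathbf\Sigma_u^{-1}(z)\big\|\le Cm_N\omega^{1-q}.$$

*(b) If $\mathbf\Sigma_X(z)=\mathbf\Sigma_\chi(z)+\mathbf\Sigma_u(z)$ with $\mathbf\Sigma_\chi(z)$ positive semidefinite of rank at most $K$, then*
$$\sup_{|z|\le L}\big\|\widetilde{\mathbf\Sigma}_u(z)-\mathbf\Sigma_X(z)\big\|_{\mathbf\Sigma_X(z)}\le Cm_N\omega^{1-q}.$$

**Remark 3.** Part (b) covers the conditional covariance matrix of $X_t$ when $\mathbf B_t=\mathbf B(z_t)$ and the factors have second moments. It avoids the term $N^{1/2}(\omega_0/a)^2$ in Theorem 2 of WPLL. The reason is that this loss charges at most $\sqrt{K/N}$ for omitting the common component. We do not estimate that component, and we make no claim about $\mathbf\Sigma_X(z)$ in the max norm or about its inverse.

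### 3.3 Minimax lower bound

Let $\mathcal P$ be the set of laws of i.i.d. sequences $(z_t,\mathbf B_t,F_t,u_t)$ that satisfy Assumptions 1–3, in the finite or the analytic case, and have diagonal $\mathbf\Sigma_u(\cdot)$.

**Theorem 3.** *Suppose that Assumption 4(a) holds, $2La\le1$, and $C_0$ exceeds a constant depending on $K$ and $\beta$. There is $c>0$ such that, for all large $T$,*
$$\inf_{\widehat{\mathbf\Sigma}}\sup_{P\in\mathcal P}P\Big(\big\|\widehat{\mathbf\Sigma}-\mathbf\Sigma_u(0)\big\|_{\max}\ge c\Big(\frac{\ell}{Ta}\Big)^{\gamma}\Big)\ge\frac12.$$
*This remains true if the estimator also observes the factors. In the analytic case it remains true if the factors are Gaussian and the estimator observes the errors as well.*

**Remark 4.** (a) In the finite case with $N\ge T^2$, the second term of $r$ is at most $T^{-1/2}$ and is negligible. For i.i.d. data, Theorems 1 and 3 then identify $\{\ell/(Ta)\}^\gamma$ as the minimax rate, logarithm included. This holds in the max norm, and also in the operator norm when $q=0$ and $m_N$ is bounded.

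(b) In the analytic case with $N\ge T$, observing the errors themselves would improve (3.2) by logarithmic factors at most.

(c) The lower bound in the finite case uses loadings with unobserved randomness. We do not claim that the $N$-term of $r$ is optimal, nor that (3.4) is optimal for $q>0$ or diverging $m_N$.

## 4 Practical issues in estimation

The matrix (2.2) is a sum of the matrices $X_tX_t'$ with signed scalar weights, so no eigen-analysis is needed. The ratio (2.1) is unchanged if the smallest $R_t$ in the bin is subtracted from every $R_t$, which prevents numerical underflow.

In the analytic case (2.2) does not use $K$. An upper bound on $K$ may be used in the threshold, at the cost of further logarithms. In the finite case the tuning depends on $K$ and $s$, and in both cases it depends on $\beta$ and $a$. Data-driven tuning and finite-sample performance are not studied here.

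## 5 Conclusions

The error covariance matrix of a large factor model can be estimated without smoothness of the loadings. Under our assumptions on the errors, what matters is the behaviour of the factor density at the origin. For independent data and large $N$, its smoothness determines the minimax entrywise rate, and for analytic densities the common component costs only logarithms. Adaptive tuning, weak factors and the optimal rate for small $N$ remain open.

## Appendix A: Proofs of the mathematical results

Throughout, $T$ is large. Except in the proof of Theorem 3, Assumptions 1–4 are in force. The constants in Lemmas 2–4 depend on $s$ only through $s\wedge1$, so these lemmas apply when $s=\lceil\log T\rceil$.

### Appendix A.1: Preliminaries

Lagrange interpolation and the bound $1+(2/\pi)\log J$ for the Lebesgue constant of $J$ Chebyshev points (Rivlin, 1990, Chapter 1) give
$$\sum_lc_lP(x_l)=P(0)\ \text{ if }\deg P\le J-1,\qquad \sum_l|c_l|\le1+\log J.\tag{A.1}$$

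The matrix $\mathbf\Gamma$ is positive definite for each $G\ge d+1$, and tends to the positive definite matrix $\int_0^1v(y)v(y)'dy$ as $G\to\infty$. Hence $\|\mathbf\Gamma^{-1}\|\le C$ and $\sum_g|w_g(z)|\le C$. The weights reproduce polynomials of degree $d$. Writing $z_I$ for the midpoint of $I$, Taylor's theorem gives
$$\Big|\sum_gw_g(z)\sigma_{ij}(z_{I_g})-\sigma_{ij}(z)\Big|\le Cb^\beta.\tag{A.2}$$

We also use Theorem 2 of Merlevède, Peligrad and Rio (2009), which does not require stationarity. Let $Y_t$ be centred, bounded by $M_0$ and mixing with $\alpha(k)\le e^{-k/C_0}$. Then
$$\mathsf P\Big(\Big|\sum_{t=1}^TY_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{Tv_0^2+M_0^2+xM_0\log^2T}\Big),\tag{A.3}$$
where $v_0^2=\sup_t\{\operatorname{Var}Y_t+2\sum_{t'>t}|\operatorname{Cov}(Y_t,Y_{t'})|\}$ and $c$ depends only on $C_0$.

Put
$$n=Ta\Lambda^{-K/2},\quad \chi_t=\mathbf B_tF_t,\quad \mathbf A_t=\mathbf B_t'\mathbf B_t/N,\quad Q_t=\|\chi_t\|^2/N=F_t'\mathbf A_tF_t.$$
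For a bin $I$, write $\bar{\mathsf E}_I[Y]=T^{-1}\sum_t\mathsf E[Y_t\mid z_t\in I]$. We often suppress the indices $t$, $i$ and $j$.

### Appendix A.2: Some technical lemmas

**Lemma 1.** *We have*
$$\lambda/(s+1)\to\infty,\qquad \Lambda\delta\le1,\qquad \Lambda\log T\le\sqrt N,\qquad n\delta\ge\ell^3\log^4T.\tag{A.4}$$
*For any fixed $C_*$,*
$$(1+\log J)\Big\{b^\beta+\sqrt{\frac{\kappa\ell}{nb}}+\frac{\kappa\ell}{n\delta}+\frac1\lambda\Big(\frac{C_*(s+1)}\lambda\Big)^{s/2}+\frac\Lambda{\sqrt N}\Big\}\le C\omega.\tag{A.5}$$

**Proof.** Let $r_1=\{\kappa\ell/(Ta)\}^\gamma\le r$. Since $\gamma<1/2$, Assumption 4(a) gives
$$\ell\le2(Ta)^{\gamma/3},\qquad r_1\le(Ta)^{-4\gamma/5},\qquad T^{-1/2}\le r\le T^{-c}.$$
Also $\delta\asymp b^\beta\asymp r$.

In the finite case $J$ is fixed and $\Lambda\asymp r^{-2/(s+2)}$. Therefore
$$\Lambda\delta\le Cr^{s/(s+2)},\quad \frac\Lambda{\sqrt N}\le Cr,\quad \lambda^{-1-s/2}=r,\quad \frac{\kappa\ell}{nb}\le Cr^2,\quad \frac{\kappa\ell}{n\delta}\le Crb.$$
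Further,
$$n\delta\ge cTa\,r_1^{1+K/(s+2)}=c\kappa\ell\,r_1^{-1-1/\beta}\ge c\ell(Ta)^{4\gamma/5},$$
while $\ell^2\le4(Ta)^{2\gamma/3}$. These bounds prove (A.4) and (A.5).

In the analytic case $J\asymp\log T$ and $\Lambda\asymp\log^4T$, so the first three parts of (A.4) are immediate. The same calculation gives
$$\frac{\kappa\ell}{nb}\le Cr^2\log^{2K}T,\quad \frac{\kappa\ell}{n\delta}\le Crb\log^{2K}T\le Cr,\quad n\delta\ge\frac{c\ell(Ta)^{4\gamma/5}}{\log^{2K}T}.$$
Finally, $\Lambda/\sqrt N\le Cr\log^4T$ and $\{C_*(s+1)/\lambda\}^{s/2}\le1/T$. Both claims follow. ∎

The next lemma shows that extrapolation removes the common component, whatever the loadings are.

**Lemma 2.** *For a bin $I$ and $x>0$, let*
$$\psi_{I,ij}(x)=\bar{\mathsf E}_I[e^{-Q/x}\chi_i\chi_j]\big/\bar{\mathsf E}_I[e^{-Q/x}].$$
*Then $\bar{\mathsf E}_I[e^{-\nu Q}]\ge c\nu^{-K/2}$ for $\nu\ge\lambda$. There is a constant $C_*$ such that*
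$$\Big|\sum_lc_l\psi_{I,ij}(x_l)\Big|\le C(1+\log J)\frac1\lambda\Big(\frac{C_*(s+1)}\lambda\Big)^{s/2}.$$

**Proof.** For $y\in\mathbb R^K$, let $H_0(y)=1$ and $H_1(y)=(B_i'y)(B_j'y)$. Define
$$h_m(x)=\bar{\mathsf E}_I\int e^{-y'\mathbf Ay}H_m(y)\,p(\sqrt x\,y)\,dy,\qquad m=0,1.$$
The substitution $f=\sqrt x\,y$ gives $\bar{\mathsf E}_I[e^{-Q/x}]=x^{K/2}h_0(x)$ and $\psi(x)=xh_1(x)/h_0(x)$.

For real $k\in[0,s]$ we have $\|y\|^ke^{-\|y\|^2/(2C_0)}\le\{C_0(s+1)\}^{k/2}$. Also $y'\mathbf Ay\ge\|y\|^2/C_0$, and $\bar{\mathsf E}_I[D(1+\|B_i\|\|B_j\|)]\le C$ by the Cauchy–Schwarz inequality. Hence, for a constant $C_1$,
$$\bar{\mathsf E}_I\int e^{-y'\mathbf Ay}|H_m(y)|\,D(C_0\|y\|)^k\,dy\le C_1\{C_0^3(s+1)\}^{k/2}.\tag{A.6}$$

Insert the expansion (3.1) into $h_m$. The terms of odd degree integrate to zero. The other terms form a polynomial in $x$, namely
$$P_m(x)=\sum_{k<s,\ k\text{ even}}x^{k/2}\,\bar{\mathsf E}_I\int e^{-y'\mathbf Ay}H_m(y)p_k(y)\,dy.$$
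By (A.6), $|h_m(x)-P_m(x)|\le C_1\{C_0^3(s+1)x\}^{s/2}$.

We next bound $P_0(0)=\pi^{K/2}\bar{\mathsf E}_I[p(0)(\det\mathbf A)^{-1/2}]$ from below. Since $\bar{\mathsf E}_I[\operatorname{tr}\mathbf A]\le C$ and $p(0)\le D$, the Cauchy–Schwarz and Markov inequalities give
$$\bar{\mathsf E}_I[p(0)1\{\operatorname{tr}\mathbf A>M_1\}]\le1/(2C_0)$$
for a large constant $M_1$. On the complementary event $\det\mathbf A\le M_1^K$. As $\bar{\mathsf E}_I[p(0)]\ge1/C_0$, we get $P_0(0)\ge c_*$ for a constant $c_*>0$.

Choose $\theta\in(0,1/2]$ with $C_1\max\{2\theta,\theta^{(s\wedge1)/2}\}\le c_*/4$, and put $x_*=\theta/\{C_0^3(s+1)\}$. Summing geometric series with (A.6), we obtain on the complex disc $|x|\le x_*$
$$|P_0(x)-P_0(0)|\le c_*/4,\qquad |P_1(x)|\le2C_1.$$
For real $x\in(0,x_*]$ we also have $|h_m(x)-P_m(x)|\le(c_*/4)(x/x_*)^{s/2}$. Thus $h_0\ge c_*/2$ on this interval. By (A.4), $1/\lambda\le x_*/2$, which proves the first claim. It also follows that
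$$|h_1(x)/h_0(x)-P_1(x)/P_0(x)|\le C(x/x_*)^{s/2}.$$

The function $P_1/P_0$ is holomorphic and bounded by a constant on the disc. Let $\Pi$ be its Taylor polynomial of degree $J-2$. By Cauchy's inequality, $|P_1/P_0-\Pi|\le C(x/x_*)^{J-1}$ for $0<x\le x_*/2$. Since $J-1\ge s/2$,
$$|\psi(x)-x\Pi(x)|\le Cx(x/x_*)^{s/2},\qquad 0<x\le1/\lambda.$$
The polynomial $x\Pi(x)$ has degree at most $J-1$ and vanishes at zero. Now (A.1) gives the second claim with $C_*=C_0^3/\theta$. ∎

We now account for the use of $R_t$ in place of the unobserved $Q_t$. Let $\tau(z)=\operatorname{tr}\mathbf\Sigma_u(z)/N$. For $z_t\in I$, define
$$W_t=\exp\{-\nu(R_t-\tau(z_I))\},\qquad S_{I,ij}(\nu)=\bar{\mathsf E}_I[WX_iX_j]\big/\bar{\mathsf E}_I[W].$$

**Lemma 3.** *Uniformly in $I,i,j,t$ and $\nu\in[\lambda,\Lambda]$,*
$$\bar{\mathsf E}_I[W]\ge c\nu^{-K/2},\qquad \mathsf E[W_t^2(1+X_{it}^2X_{jt}^2)\mid z_t\in I]\le C\nu^{-K/2},\qquad |S_{I,ij}(\nu)|\le C,$$
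*and*
$$|S_{I,ij}(\nu)-\sigma_{ij}(z_I)-\psi_{I,ij}(1/\nu)|\le C(\delta+\nu/\sqrt N).\tag{A.7}$$

**Proof.** Put $e_{1t}=\chi_t'u_t/\|\chi_t\|$, with value zero if $\chi_t=0$, and $e_{2t}=\{\|u_t\|^2-N\tau(z_t)\}/\sqrt N$. Then
$$R_t=Q_t+\tau(z_t)+\zeta_t,\qquad \zeta_t=(2\sqrt{Q_t}\,e_{1t}+e_{2t})/\sqrt N,$$
and
$$\nu|\zeta_t|\le\nu Q_t/4+4\nu e_{1t}^2/N+\nu|e_{2t}|/\sqrt N.\tag{A.8}$$
Write $W_t=W_t^\circ e^{-\nu\zeta_t}$, where $W_t^\circ=\exp\{-\nu Q_t-\nu(\tau(z_t)-\tau(z_I))\}$ is $\mathcal H_t$-measurable. Since $\tau$ is Lipschitz and $\nu\delta\le1$,
$$ce^{-\nu Q}\le W^\circ\le Ce^{-\nu Q},\qquad |W^\circ-e^{-\nu Q}|\le C\nu\delta\,e^{-\nu Q}.\tag{A.9}$$

Let $|\cdot|_k$ denote the $L^k$ norm conditional on $\mathcal H_t$. We have $\nu\ge1$ and $\nu/\sqrt N\le1/\log T$. Assumption 3(b) and (A.8) therefore give
$$|e^{\nu|\zeta|}|_8\le Ce^{\nu Q/4},\qquad |\zeta|_8\le C(1+\sqrt Q)/\sqrt N\le Ce^{\nu Q/4}/\sqrt N.$$
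Using $|e^{-x}-1|\le|x|e^{|x|}$ and Hölder's inequality, we obtain
$$|W-W^\circ|_4\le C\frac{\nu}{\sqrt N}e^{-\nu Q/2},\qquad |W|_4\le Ce^{-\nu Q/2}.\tag{A.10}$$
Also $|X_iX_j|_4\le C(1+\chi_i^2+\chi_j^2)$. Integrating over $F_t$ with $p_t\le D_t$ and $Q_t\ge\|F_t\|^2/C_0$ gives
$$\mathsf E[e^{-\nu Q_t/2}|\chi_{it}|^k\mid z_t]\le C\nu^{-(K+k)/2},\qquad k=0,2,4.\tag{A.11}$$
The second-moment bound in the lemma follows from (A.10), (A.11) and the Cauchy–Schwarz inequality.

The same bounds and Assumption 3(a) yield
$$\bar{\mathsf E}_I[W]=\bar{\mathsf E}_I[W^\circ]+O(\nu^{1-K/2}/\sqrt N),$$
$$\bar{\mathsf E}_I[WX_iX_j]=\bar{\mathsf E}_I[W^\circ\{\sigma_{ij}(z_t)+\chi_i\chi_j\}]+O(\nu^{1-K/2}/\sqrt N).$$
Both leading terms are $O(\nu^{-K/2})$. By Lemma 2 and (A.9), $\bar{\mathsf E}_I[W^\circ]\ge c\nu^{-K/2}$. This proves the bounds on $\bar{\mathsf E}_I[W]$ and $|S_{I,ij}|$. As $\sigma_{ij}$ is Lipschitz, it also shows that
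$$S_{I,ij}(\nu)=\sigma_{ij}(z_I)+\frac{\bar{\mathsf E}_I[W^\circ\chi_i\chi_j]}{\bar{\mathsf E}_I[W^\circ]}+O(\delta+\nu/\sqrt N).$$
By (A.9) and (A.11), the ratio is $O(1/\nu)$. Replacing $W^\circ$ by $e^{-\nu Q}$ changes its numerator by $O(\delta\nu^{-K/2})$ and its denominator by a factor $1+O(\nu\delta)$ that is bounded away from zero. The ratio thus equals $\psi_{I,ij}(1/\nu)+O(\delta)$, which proves (A.7). ∎

For the stochastic part, let $\mu_I=\mathsf P(z_1\in I)\bar{\mathsf E}_I[W]$ and
$$U_I(\nu)=\frac1{T\mu_I}\sum_{t:z_t\in I}W_t\{X_{it}X_{jt}-S_{I,ij}(\nu)\},\qquad V_I(\nu)=\frac1{T\mu_I}\sum_{t:z_t\in I}W_t-1.$$
Both have mean zero, because the $z_t$ have a common distribution.

**Lemma 4.** *With probability at least $1-C/T$, simultaneously over all bins, blocks, entries $(i,j)$, nodes $\nu_l$ and $0\le k\le d$,*
$$|U_I(\nu_l)|+|V_I(\nu_l)|\le C\sqrt{\frac{\kappa\ell}{n\delta}},\qquad \Big|\frac1G\sum_{g=1}^Gy_g^kU_{I_g}(\nu_l)\Big|\le C\sqrt{\frac{\kappa\ell}{nb}}.$$

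**Proof.** Each quantity has the form $T^{-1}\sum_t(Y_t-\mathsf EY_t)$ with
$$Y_t=\frac1{G_0}\sum_I\theta_I1\{z_t\in I\}W_tZ_t/\mu_I.$$
Here the sum is over $G_0\in\{1,G\}$ bins, the $\theta_I\in[0,1]$ are deterministic, and $Z_t$ is either $1$ or $X_{it}X_{jt}-S_{I,ij}$. In particular, $Y_t$ is a function of $(z_t,X_t)$. Let
$$H=\frac{\Lambda^{K/2}}{aG_0\delta}=\frac T{nG_0\delta}\in[1,T].$$
The bins are disjoint, so Lemma 3 and Assumption 1(b) give $\mathsf EY_t^2\le CH$.

Let $\mathcal E_t$ be the event that either $|z_t|>L$, or
$$\max_i(\|B_{it}\|^2+u_{it}^2)\le C_2\ell\quad\text{and}\quad e_{1t}^2+|e_{2t}|\le C_2\log T.$$
For $C_2$ large, $\mathsf P(\mathcal E_t^c)\le CT^{-2}$. On $\mathcal E_t\cap\{|z_t|\le L\}$, (A.4), (A.8) and (A.9) give $W_t\le Ce^{-\nu Q_t/2}$, while $X_{it}^2\le C\ell(1+Q_t)$. Hence $|Y_t|\le M_0:=C\ell H$ on $\mathcal E_t$.

Put $Y_t^*=Y_t1\{|Y_t|\le M_0\}$, which is again a function of $(z_t,X_t)$. Outside a single event of probability at most $C/T$, we have $Y_t=Y_t^*$ for all $t$ and all the sums considered. Also $|\mathsf EY_t-\mathsf EY_t^*|\le C\sqrt H/T$ by the Cauchy–Schwarz inequality.

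The covariance inequality for bounded mixing variables gives
$$|\operatorname{Cov}(Y_t^*,Y_{t+k}^*)|\le\min\{CH,\,4M_0^2e^{-k/C_0}\}.$$
Since $M_0\le CT^2$, splitting the sum over $k$ at a large multiple of $\log T$ gives $v_0^2\le CH\log T$. If the maximal correlations are summable, then $v_0^2\le CH$ directly. In both cases $v_0^2\le C\kappa H$.

Apply (A.3) to the centred $Y_t^*$ with $x=C(\sqrt{\kappa HT\ell}+M_0\ell\log^2T)$ and $C$ large. With probability at least $1-2(NT)^{-3}$,
$$\Big|\frac1T\sum_t(Y_t^*-\mathsf EY_t)\Big|\le C\sqrt{\frac{\kappa\ell}{nG_0\delta}}+C\frac{\ell^2\log^2T}{nG_0\delta}.$$
By (A.4), the second term is at most a constant times the first. There are at most $1/(a\delta)\le T$ bins and at most $T$ nodes, hence at most $CN^2T^2$ sums. A union bound completes the proof. ∎

### Appendix A.3: Proofs of the main theorems

**Proof of Theorem 1.** Work on the event of Lemma 4. By (A.4), $|V_I|\le1/2$, so no bin is empty. The factor $e^{\nu\tau(z_I)}$ cancels in (2.1), and therefore
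$$\widehat S_{I,ij}(\nu_l)-S_{I,ij}(\nu_l)=\frac{U_I(\nu_l)}{1+V_I(\nu_l)}=U_I(\nu_l)+O\Big(\frac{\kappa\ell}{n\delta}\Big).$$
Combine this with (A.7), Lemma 2 and (A.1), noting that $\sum_lc_l=1$ and $\delta\le b^\beta$. By (A.5),
$$\sum_lc_l\widehat S_{I,ij}(\nu_l)=\sigma_{ij}(z_I)+\sum_lc_lU_I(\nu_l)+O(\omega),$$
uniformly in $I$, $i$ and $j$.

Multiply by $w_g(z)$ and sum over the bins of the block containing $z$. By (A.2), the first term gives $\sigma_{ij}(z)+O(b^\beta)$. For each $l$, the sum $\sum_gw_g(z)U_{I_g}(\nu_l)$ is a linear combination of the $d+1$ block averages in Lemma 4, with coefficients bounded uniformly in $z$. The second term therefore contributes at most $C(1+\log J)\sqrt{\kappa\ell/(nb)}$. Another use of (A.5) proves (3.2), with a constant that does not depend on $M$.

The rest is the thresholding argument of Bickel and Levina (2008). Choose $M$ so large that the bound in (3.2) is at most $\rho/2$. An off-diagonal entry with $|\sigma_{ij}(z)|\le\rho/2$ is then estimated by zero. Every other off-diagonal entry has error at most $3\rho/2$. In both cases the error is at most
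$$3\min\{|\sigma_{ij}(z)|,\rho\}\le3|\sigma_{ij}(z)|^q\rho^{1-q}.$$
The diagonal errors are at most $\rho/2$, and $\rho\le1$. Every absolute row sum of the symmetric error matrix is thus at most $4m_N\rho^{1-q}$. This proves (3.4). ∎

**Proof of Theorem 2.** For (a), Weyl's inequality and (3.4) give $\lambda_{\min}(\widetilde{\mathbf\Sigma}_u(z))\ge1/(2C_0)$. The bound follows from
$$\widetilde{\mathbf\Sigma}_u^{-1}-\mathbf\Sigma_u^{-1}=\widetilde{\mathbf\Sigma}_u^{-1}(\mathbf\Sigma_u-\widetilde{\mathbf\Sigma}_u)\mathbf\Sigma_u^{-1}.$$

For (b), the matrix $\mathbf\Sigma_X^{-1/2}\mathbf\Sigma_\chi\mathbf\Sigma_X^{-1/2}$ has rank at most $K$ and eigenvalues in $[0,1]$. Since $\|\mathbf\Sigma_X^{-1}\|\le C_0$,
$$\|\widetilde{\mathbf\Sigma}_u-\mathbf\Sigma_X\|_{\mathbf\Sigma_X}\le C_0\|\widetilde{\mathbf\Sigma}_u-\mathbf\Sigma_u\|+\sqrt{K/N}.$$
The claim follows from (3.4) and $N^{-1/2}\le\omega\le1$. ∎

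**Proof of Theorem 3.** We start with the finite case. Put
$$r_0=\{\ell/(Ta)\}^\gamma,\qquad b_0=r_0^{1/\beta},\qquad h=r_0^{1/(s+2)}.$$
All three tend to zero. Let $\phi:\mathbb R\to[0,1]$ be infinitely differentiable, supported in $[-1/2,1/2]$, with $\phi(0)=1$. For a constant $c_0\le1/8$, define
$$\Delta(z)=c_0r_0\phi(z/b_0),\qquad \eta(z,f)=\Delta(z)\|f\|^{-2}1\{\|f\|>h\}.$$
Since $r_0=h^{s+2}$,
$$0\le\eta(z,f)\le c_0\min\{1,\|f\|^s\}.\tag{A.12}$$

*Construction.* Under a reference law $P_0$, the variables $z_t,F_t,\mathbf B_t,u_t$ are independent, with the following distributions.

- The index has density $a$ on $[-L,L]$, and its remaining mass lies outside this interval.
- The factor is uniform on $[-\sqrt3,\sqrt3]^K$, with density $p^\circ$.
- The first $\lceil N/2\rceil$ rows of $\mathbf B_t$ cycle through the standard basis of $\mathbb R^K$. The other rows are independent $N(0,\mathbf I_K)$.
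- The error is $N(0,\mathbf I_N)$.

For each $i>\lceil N/2\rceil$, the law $P_i$ differs from $P_0$ only in the $i$th series. Given $z_t=z$ and $F_t=f$, we draw independently
$$B_{it}\sim N\big(0,\{1+\eta(z,f)\}\mathbf I_K\big),\qquad u_{it}\sim N\big(0,1-\Delta(z)\big).$$

*Membership of $\mathcal P$.* We have $\lambda_{\min}(\mathbf A_t)\ge1/(4K)$. Because $r_0=b_0^\beta$, the function $\Delta$ lies in a fixed Hölder ball of order $\beta$. Assumptions 1, 2(a) and 3 therefore hold for large $C_0$.

It remains to check Assumption 2(b). Bayes' formula gives $p_t(f)=p^\circ(f)\Phi(\eta(z_t,f))/Z$, where
$$\Phi(\eta)=(1+\eta)^{-K/2}\exp\Big\{\frac{\eta\|B_{it}\|^2}{2(1+\eta)}\Big\},\qquad Z=\int p^\circ(f)\Phi(\eta(z_t,f))\,df\ge2^{-K/2}.$$
On $[0,1/8]$, both $\Phi$ and $|\Phi'|$ are at most $C(1+\|B_{it}\|^2)e^{\|B_{it}\|^2/16}$. Let $D_t$ be a large multiple of this quantity. Take $p_{t,0}=p_t(0)=p^\circ(0)/Z$, and $p_{t,k}=0$ for $k\ge1$.

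Inside the cube, (A.12) gives $|p_t(f)-p_t(0)|\le D_t\|f\|^s$. Outside it the same bound holds, because $p_t(f)=0$ and $\|f\|\ge1$. This proves (3.1).

Given $z_t$, the row $B_{it}$ is a mixture of centred spherical normal laws with coordinate variance at most $9/8$, so $\mathsf E[D_t^2\mid z_t]\le C$. Its density with respect to $N(0,\mathbf I_K)$ is $Z$, so $\mathsf E[p_t(0)\mid z_t]=p^\circ(0)$. Hence $P_i\in\mathcal P$.

*Information bound.* Given $(z_t,F_t)=(z,f)$, the coordinates of $X_t$ are independent, and only the $i$th has different laws under $P_i$ and $P_0$. It is centred normal under both. Its variance is $1+\|f\|^2$ under $P_0$, and under $P_i$ it is
$$\{1+\eta(z,f)\}\|f\|^2+1-\Delta(z)=1+\|f\|^2-\Delta(z)1\{\|f\|\le h\}.$$
The two conditional laws thus agree unless $|z|\le b_0/2$ and $\|f\|\le h$. This event has probability at most $ab_0h^K$, and on it their Kullback–Leibler divergence is at most $c_0^2r_0^2$. For the whole sample $(z_t,F_t,X_t)_{t\le T}$,
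$$\mathrm{KL}(P_i,P_0)\le c_0^2\,Ta\,r_0^{2+1/\beta+K/(s+2)}=c_0^2\ell.\tag{A.13}$$

There are $M_2=\lfloor N/2\rfloor$ alternatives, and $\log M_2\ge c\ell$ by Assumption 4(a). By Fano's inequality, every rule for identifying $i$ has average error probability at least
$$1-(c_0^2\ell+\log2)/\log M_2.$$
This is at least $1/2$ for small $c_0$ and large $T$. The matrices $\mathbf\Sigma_u(0)$ under distinct alternatives are $c_0r_0$ apart in the max norm. An estimator with error below $c_0r_0/2$ would therefore identify $i$, and the claim follows.

In the analytic case, use the same construction with $\eta=0$ and standard normal factors. These laws belong to $\mathcal P$ by Remark 1(c). Even when $(z_t,\mathbf B_t,F_t,u_t)$ is observed, the divergence is at most $c_0^2Ta\,r_0^{2+1/\beta}=c_0^2\ell$. The argument after (A.13) then applies unchanged. ∎
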